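# The time exponent of Monte Carlo clustering in subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Monte Carlo subspace clustering looks for a cluster containing an $\alpha$ fraction of $n$ points in $\mathbb R^d$, and trades points against dimensions at a rate $\beta$. The best published running time is $O(nd^{1+\rho})$, where $\rho=\log\alpha/\log\beta$. For fixed $\alpha$ and $\beta$, we study the problem of finding an $\alpha$-dense cluster of doubled width that scores at least as well as every $\alpha$-dense, locally optimal cluster. We solve it in time $nd^{\max(1,\rho)+o(1)}$, and with an exponent strictly below $\rho$ whenever $\rho>1$ is not an integer. Under the randomized Strong Exponential Time Hypothesis (SETH), no algorithm that is polynomial in $n$ has an exponent of $d$ below $\lfloor\rho\rfloor$. Thus, under SETH and for $\rho>1$, the optimal exponent equals $\rho$ exactly when $\rho$ is an integer. Under the same hypothesis, approximating the number of cluster dimensions within any constant factor requires an exponent $\Omega(\log(1/\alpha))$ as $\alpha\to0$.

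**Keywords** Subspace clustering · Projected clustering · Monte Carlo algorithm · Fine-grained complexity · Hardness of approximation

## 1 Introduction

In high-dimensional data, a group of similar objects often agrees on only some of the attributes. Subspace clustering must find both the group and the attributes. The Monte Carlo algorithms DOC [14] and SEPC [13] do this in polynomial time, but the degree of the polynomial grows as clusters become smaller or harder to separate from their surroundings. It is natural to ask whether this growth comes from random sampling or from the problem itself. We show that, under a standard hypothesis, it comes from the problem.

Let $P$ be a list of $n$ points in $\mathbb R^d$, and fix $\alpha,\beta\in(0,1)$. A set of points *congregates* in dimension $j$ if its $j$th coordinates lie in an interval of length $w$. We call such an interval a *window*. A *cluster of width $w$* is a pair $(C,D)$ in which $C\subseteq P$ congregates in every dimension of $D$. It is *$\alpha$-dense* if $|C|\ge\alpha n$, and its score is

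$$\mu(C,D)=|C|\,\beta^{-|D|}. \tag{1}$$

The cluster is *locally optimal* if, for every $j\notin D$, each window in dimension $j$ contains at most $\beta|C|$ points of $C$. In other words, no single extra dimension raises the score. This is the property of an optimal cluster on which the analysis of SEPC rests. A *target* is an $\alpha$-dense, locally optimal cluster of width $w$.

**Problem.** Given $P$ and $w$, if a target exists, output with probability at least $2/3$ an $\alpha$-dense cluster of width $2w$ whose score is at least that of every target.

DOC and SEPC double the width in the same way. We require a dense output because a single point congregates in all dimensions and has the uninformative score $\beta^{-d}$. Write

$$\rho=\frac{\log\alpha}{\log\beta}. \tag{2}$$

SEPC takes time $O(nd^{1+\rho})$. We prove the following.

1. The problem can be solved in time $nd^{\max(1,\rho)+o(1)}$ (Theorem 1).
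2. If $\rho>1$ is not an integer, it can be solved in time $O(nd^{\rho-\delta}+nd\log n)$ for some $\delta=\delta(\alpha,\beta)>0$ (Theorem 2).
3. If $\rho\ge2$, then under SETH it cannot be solved in time $n^{O(1)}d^{\lfloor\rho\rfloor-\varepsilon}$. This holds even if the score may be approximated within a factor $2^{d^{\Omega(\varepsilon)}}$ (Theorem 3).
4. Let $1/\beta$ be a power of two, let $\rho\ge3$ be an integer, and let $\alpha$ be small enough in terms of $\varepsilon$. Under SETH, the number of dimensions cannot be approximated within a factor $1/\beta$ in time $O((n+d)^{(1-\varepsilon)\rho})$ (Theorem 4).

For the parameters $\alpha=0.1$, $\beta=0.25$ used as an example in [13], the exponent of $d$ falls from about $2.661$ to below $1.661$. For $\alpha=1/16$, $\beta=1/4$, it falls from $3$ to $2$, and $2$ is optimal under SETH.

Section 2 discusses earlier work. Section 3 gives the algorithms, Sect. 4 gives the lower bounds, and Sect. 5 concludes.

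## 2 Related work

Procopiuc, Jones, Agarwal and Murali [14] introduced the score (1) and the DOC algorithm. DOC samples a small *discriminating set* and keeps the dimensions in which the sample is concentrated. For $\beta<1/2$, its exponent is $1+\log(\alpha/2)/\log(2\beta)$. Olson, Hunn and Lyons [13] lowered this to $1+\rho$ for all $\beta<1$, with an analysis that assumes independence between dimensions. We use their trials and make no independence assumption. Yiu and Mamoulis [18] replaced part of the sampling by itemset mining. A condition much like local optimality defines non-redundant clusters in the work of Assent, Krieger, Müller and Seidl [3].

Sampling points and keeping the sets that contain all of them is also the basis of the Chosen Path algorithm for set similarity search [7]. Ahle and Knudsen [1] improved it by allowing a set to miss part of the sample. Lemma 4 is a simple version of their idea.

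Liberty, Mitzenmacher, Thaler and Ullman [11] observed that biclique hardness carries over to finding large frequent itemsets. Lower bounds on the time to approximate related subgraph problems are known under Gap-ETH [6] and under a strong planted clique hypothesis [12]. These results do not identify the exponent for fixed $\alpha$ and $\beta$.

Closest to Theorem 3 is the work of Bukh, Karthik and Narayanan [4]. They showed under SETH that finding $k$ sets with the largest intersection, among $N$ sets, takes time $N^{k-o(1)}$. They build on a Reed–Solomon construction of Karthik and Manurangsi [10]. In their instances the best intersection is a vanishing fraction of the universe. We need it to be a constant fraction and locally optimal, with no slack at all when $\alpha=\beta^k$. Our construction uses shifted random polynomials as in [4, 10], and Chebyshev amplification as in [2, 15]. The proof of Theorem 4 encodes satisfiability in the critical problem of Crapo and Rota [8].

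## 3 Faster subspace clustering

### 3.1 Preliminaries

Constants may depend on $\alpha$ and $\beta$. Arithmetic operations and comparisons take unit time. *With high probability* means with probability $1-o(1)$ as $d\to\infty$. For bounded $d$, one can try every subspace with $O(1/\alpha)$ random center points.

Our algorithms *examine* candidate clusters of width $2w$, which means that they compute the number of points and dimensions in each. Only the best $\alpha$-dense candidate is written out. A cluster $(C,D)$ is *covered* if some candidate $(C',D)$ has $C'\supseteq C$. It suffices to cover the best target.

Throughout Sect. 3, $(C,D)$ is a fixed locally optimal cluster of width $w$ and density at least $\beta^\tau$. We first take $\tau=\rho$, and later take $\tau$ slightly larger.

### 3.2 Approach

SEPC runs about $d^\rho$ trials, each costing $O(nd)$. We arrange the trials in a tree so that they share work. Two points of $C$ can be far apart only in dimensions outside $D$, and few such dimensions survive a long sample from $C$. We therefore store, for pairs of points, the surviving dimensions in which they are far apart, and drop any pair whose list is too long. The lists shrink as the tree widens.

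To go below $\rho$, we show that a little information about the target allows most of the tree to be skipped. When no such information is available, the problem reduces to a search for overlapping pairs of sets. That search is faster if each sample is allowed one outlier.

### 3.3 Algorithm details

Let $h=\lceil\sqrt{\log d}\,\rceil$. Put $L_0=d$ and

$$L_i=h^2d\cdot ih\,\beta^{ih-1}\qquad(i\ge1).$$

Let $t$ be the least $i$ with $L_i<1$. Then $t=O(h)$ and $\beta^{-th}=d^{1+o(1)}$.

A *block* consists of $h$ independent uniform points of $P$. Draw $t$ independent *pools*, each with $R=\lceil h^2\beta^{-\tau h}\rceil$ blocks. A *node* $\pi$ of depth $i$ consists of one block from each of the first $i$ pools. The *leaves* are the $R^t=d^{\tau+o(1)}$ nodes of depth $t$.

Let $D(\pi)$ be the set of dimensions in which the points of $\pi$ congregate. Let $Y$ be the set of all points in the pools, so that $|Y|=d^{o(1)}$. For $(p,q)\in P\times Y$, define

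$$X_\pi(p,q)=\{j\in D(\pi):|p_j-q_j|>w\}.$$

**Algorithm 1** (evaluate a given set of leaves)

1. At the root, declare all pairs in $P\times Y$ *live* and compute their lists $X$.
2. Visit the given leaves and their ancestors in depth-first order. To move from $\pi$ to a child $\pi'$ of depth $i$:
   - (a) Abandon $\pi'$ if some pair of its points is not live at $\pi$.
   - (b) Compute $D(\pi)\setminus D(\pi')$, which is the union of $X_\pi(q,q')$ over the points $q,q'$ of $\pi'$.
   - (c) Copy the lists of the live pairs, omitting these dimensions. A pair remains live if its new list has length at most $L_i$.
3. At a leaf $\pi$, examine $(C',D(\pi))$, where $C'$ consists of the points $p$ such that $(p,q)$ is live for every point $q$ of $\pi$.

Since $L_t<1$, all live lists at a leaf are empty. Each candidate therefore has width at most $2w$.

Call a block *good* if all its points lie in $C$. The *distinguished leaf* consists of the first good block of each pool.

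**Lemma 1** *With high probability, the distinguished leaf exists, and Algorithm 1 covers $(C,D)$ on every set of leaves that contains it. On $d^{\sigma+o(1)}$ leaves, where $0\le\sigma\le\tau$, the running time is $nd^{1+o(1)}$ if $\tau\le1$, and $nd^{1+\sigma(1-1/\tau)+o(1)}$ if $\tau\ge1$.*

*Proof* A pool lacks a good block with probability at most $e^{-h^2}$. Given that the distinguished leaf exists, its points are independent and uniform in $C$.

Let $j\notin D$. If $s$ such points congregate in dimension $j$, then $s-1$ of them lie in the window that starts at the remaining one. By local optimality, this has probability at most $s\beta^{s-1}$. Let $\pi_i$ be the ancestor of the distinguished leaf at depth $i$. By Markov's inequality, with probability at least $1-t/h^2$,

$$|D(\pi_i)\setminus D|\le L_i\quad\text{for all }i.$$

For $p,q\in C$ we have $X_{\pi_i}(p,q)\subseteq D(\pi_i)\setminus D$. All pairs in $C\times(C\cap Y)$ therefore remain live along this path. At the leaf, $D(\pi_t)=D$ and $C'\supseteq C$.

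For the running time, write $\beta^{-ih}=d^x$. We mark the removed dimensions in a reusable array, so a node of depth $i$ costs $nL_{i-1}d^{o(1)}=nd^{1-x+o(1)}$. At most $d^{\min(\tau x,\sigma)+o(1)}$ nodes of this depth are visited. The exponent $\min(\tau x,\sigma)+1-x$ is at most $1$ if $\tau\le1$. If $\tau\ge1$, it is largest at $x=\sigma/\tau$. □

Taking $\tau=\rho$ and evaluating all leaves gives our first result.

**Theorem 1** *For all fixed $\alpha,\beta\in(0,1)$, the problem can be solved in time $nd^{\max(1,\rho)+o(1)}$.*

### 3.4 Filtering the trials

From now on, $\rho>1$ and $\rho\le\tau\le\rho+1$. A *filter* is a property of blocks that can be tested in time $d^{o(1)}$ and is chosen before the pools are drawn. It has *strength* $\gamma$ if a random block passes with probability at most $h\beta^{\gamma(h-1)}$. It is *valid* if a random good block fails with probability $o(1/h)$.

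**Lemma 2** *Let $0\le c\le1$ and $0<g\le1$. Given $d^{c+o(1)}$ filters of strength $c+g$, at least one of which is valid, we can cover $(C,D)$ with high probability in time $nd^{\tau-g(1-1/\tau)+o(1)}$.*

*Proof* Put $K=h^3R\beta^{(c+g)(h-1)}$. Discard a filter if more than $K$ blocks of some pool pass it. For each remaining filter, select the leaves all of whose blocks pass. There are at most $K^t=d^{\tau-c-g+o(1)}$ of these, so $d^{\tau-g+o(1)}$ leaves are selected in all.

A fixed valid filter is discarded with probability at most $t/h^2$. It rejects a block of the distinguished leaf with probability $t\cdot o(1/h)=o(1)$. Now apply Lemma 1 with $\sigma=\tau-g$. □

For nonempty $U\subseteq P$, let $m_j(U)$ be the largest fraction of $U$ in one window of dimension $j$. Put $\theta=(1-\beta)\beta^{\rho+1}$. Dimension $j$ is *full* in $U$ if $m_j(U)>1-\theta$. It is *$\eta$-mixed* in $U$ if $\beta+\eta\le m_j(U)\le1-\theta$.

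**Lemma 3** *Suppose $C\subseteq U$, where membership in $U$ can be tested in constant time.*

1. *Every dimension that is full in $U$ belongs to $D$.*
2. *For each $\eta>0$ there is $g(\eta)\in(0,1]$, independent of $\tau$, with the following property. If $|U|\le\beta^\gamma n$ and $j$ is $\eta$-mixed in $U$, then we can form two filters of strength $\gamma+g(\eta)$, one of which is valid.*

*Proof* If $j\notin D$, each of its windows misses at least $(1-\beta)|C|\ge\theta n$ points of $U$. This proves the first statement.

Both filters require the block to lie in $U$, which has probability at most $\beta^{\gamma h}$. The first also requires the block to congregate in dimension $j$. This has conditional probability at most $h(1-\theta)^{h-1}$, and the filter is valid if $j\in D$.

The second requires that at most $(\beta+\eta/2)h$ points of the block lie in a fixed window attaining $m_j(U)$. By Hoeffding's inequality, this has conditional probability at most $e^{-\eta^2h/2}$. If $j\notin D$, the window contains at most a $\beta$ fraction of $C$. A good block then fails with probability at most $e^{-\eta^2h/2}$, so the filter is valid.

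Choose $g(\eta)$ so that $\beta^{g(\eta)}\ge\max(1-\theta,e^{-\eta^2/2})$. □

### 3.5 Samples with one outlier

The next lemma is where a non-integer exponent helps. Allowing one outlier in a sample of size $s$ makes a set about $s$ times as likely to pass. It makes an overlapping pair about $s^2$ times as likely to pass, since each set can have its own outlier. This is a net gain when $\rho<2$.

**Lemma 4** *Let $1<\rho<2$. There are constants satisfying*

$$b^2<a<\beta^\rho<b_0<\beta<b<1,\qquad 0<\kappa<\rho-1,$$

*for which the following holds. Consider $O(d)$ subsets of $P$, each with at most $bn$ points and constant-time membership tests. Call two of them* close *if they share more than $b^2n$ points. Call them* linked *if they share at least $an$ points and each has at least $b_0n$ points.*

*Given $T\ge1$, in time $nTd^{\rho-\kappa+o(1)}$ we can find, for each set $A$, a list of at most $T$ other sets close to $A$. With high probability, every list either has length $T$ or contains all the sets linked to $A$.*

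*Proof* Let $b_0=(\beta^\rho+\beta)/2$. For an integer $s\ge3$, put

$$\phi=sb^{s-2},\qquad \nu=\binom s2a^{s-2}(b_0-a)^2\le1.$$

At $a=\beta^\rho$ and $b=\beta$, we have $\phi^\rho/\nu=O(s^{\rho-2})$. Fix $s$ so large that $\phi<1$ and $3/\nu<\phi^{-\rho}$ at these values. By continuity, we can choose $a$, $b$ and $\kappa$ as stated so that $\phi<1$ and

$$W:=\lceil2/\nu\rceil\le3/\nu\le\phi^{-(\rho-\kappa)}.$$

A *test* consists of $s$ independent uniform points. A set passes if it contains at least $s-1$ of them, which has probability at most $sb^{s-1}\le\phi$. If two sets both pass, their intersection contains at least $s-2$ of the points. For sets that are not close, this has probability at most $\binom s2b^{2(s-2)}\le\phi^2$.

Let $A$ and $B$ be linked. Choose an event $G\subseteq A\cap B$ of probability exactly $a$, splitting the mass of one point if necessary. For positions $i<i'$, consider the event that point $i$ lies in $A\setminus G$, point $i'$ lies in $B\setminus G$, and all other points lie in $G$. These events are disjoint, and in each of them both sets pass. Thus both pass with probability at least $\nu$.

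Build a $W$-ary tree of depth $\ell=\lceil\log d/\log(1/\phi)\rceil$ with an independent test on every edge. Store at each node the sets that pass all tests on its path from the root. The expected number of sets stored at depth $i$ is $O(d)(W\phi)^i=O(d^{\rho-\kappa})$. The expected number of non-close pairs, summed over the leaves, is $O(d^2)W^\ell\phi^{2\ell}=O(d^{\rho-\kappa})$.

The nodes that contain a given linked pair form a branching process. Its offspring distribution is binomial with mean at least $2$, so its generating function at $1/2$ is at most $e^{-1}<1/2$. It therefore survives with probability at least $1/2$. With $\lceil3\log_2d\rceil$ independent trees, every linked pair shares a leaf with high probability.

At each leaf, each set $A$ scans the other sets and tests closeness in time $O(n)$. It adds new close sets to its list and stops once the list has length $T$. It meets at most $T$ close sets per leaf. This gives the claimed time in expectation. Aborting after $\log d$ times the expected time gives it in the worst case. □

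### 3.6 Computational complexity for non-integer exponents

**Theorem 2** *If $\rho>1$ is not an integer, there is $\delta>0$ such that the problem can be solved in time $O(nd^{\rho-\delta}+nd\log n)$.*

*Proof* Sort the points in every dimension. We prove the following stronger statement by induction on $\lfloor\rho\rfloor$.

> For some $0<\delta<\min(1,\rho-1)$, given sorted data, any fixed locally optimal cluster of density $\beta^{\rho+\delta}$ can be covered with high probability in time $O(nd^{\rho-\delta})$.

Put $\tau=\rho+\delta$. We choose $\delta$ last. Every value of $g$ used in Lemma 2 will be independent of $\delta$. For small enough $\delta$, each use of that lemma therefore takes time $O(nd^{\rho-\delta})$.

**Slabs.** Fix a small $\varepsilon>0$, specified below. In each dimension, cut the sorted points into consecutive runs of $\lceil\varepsilon n\rceil$ points, the last possibly shorter. If a run ends at coordinate $z$, its *slab* is the union of the run with the points in $[z,z+w]$. There are at most $\lceil1/\varepsilon\rceil$ slabs per dimension. Each is a window plus at most $\varepsilon n$ points, and the points of any window lie in one slab.

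**First step.** If some dimension is $\varepsilon$-mixed in $P$, apply Lemma 3 with $U=P$ and Lemma 2 with $c=0$, and we are done.

Otherwise, let $F$ be the set of dimensions that are full in $P$. Call the other dimensions, and their slabs, *light*. A light slab has at most $(\beta+2\varepsilon)n$ points. By Lemma 3, $D=F\cup D'$ for a set $D'$ of light dimensions. For each $j\in D'$, fix a slab $A_j\supseteq C$ of dimension $j$.

Draw $\lceil\log d\rceil$ random *seeds* from $P$. With high probability, one lies in $C$. For each seed, examine the points within $w$ of it in every dimension of $F$. This covers the cluster if $D'=\emptyset$, so assume $D'\ne\emptyset$.

**Inductive step ($\rho>2$).** Let $\delta_1$ be the constant for $\rho-1$. Choose $\varepsilon$ so that $\beta+2\varepsilon\le\beta^{1-\delta_1/2}$, and take $\delta\le\delta_1/2$. Within $A_j$, the cluster is still locally optimal and has density at least $\beta^{\rho-1+\delta_1}$. Run the algorithm for $\rho-1$ on each of the $O(d)$ light slabs. This takes time $O(nd^{\rho-\delta_1})$.

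**Base case ($1<\rho<2$).** Take the constants of Lemma 4, and put

$$\lambda=\kappa/2,\qquad g_1=g(b-\beta),\qquad \zeta=\tfrac12\min(\lambda,g_1).$$

Since $b^2/\beta>b$, we can choose $\varepsilon$ so that

$$\beta+2\varepsilon\le\min(b,\beta^{1-\zeta}),\qquad \frac{b^2-\varepsilon}{\beta+2\varepsilon}\ge b. \tag{3}$$

We also require $\beta^{\rho+\delta}\ge a$. For a light slab $A$, the filter "the block lies in $A$" has strength $1-\zeta$, and it is valid if $C\subseteq A$. We run the procedures for all three of the following cases.

*Case 1: $|D'|\ge d^\lambda$.* Sample $\lceil d^{1-\lambda}\log d\rceil$ dimensions. With high probability, one lies in $D'$. Apply Lemma 2 to the filters of their light slabs, with $c=1-\lambda$ and $g=\lambda-\zeta$.

*Case 2: some $A_j$ has fewer than $b_0n$ points.* The filters of all slabs this small have strength $\log b_0/\log\beta>1$. Apply Lemma 2 to them with $c=1$.

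*Case 3: neither of the above holds.* Apply Lemma 4 to the light slabs with $T=\lceil1/\varepsilon\rceil\lceil d^\lambda\rceil$. This takes time $nd^{\rho-\lambda+o(1)}$. Let $E(A)$ consist of the dimension of $A$ and the dimensions of the slabs in its list.

If a slab of dimension $j'$ is close to $A$, then a window of $j'$ contains more than $(b^2-\varepsilon)n$ points of $A$. By (3), $m_{j'}(A)\ge b$. Thus $j'$ is either full or $(b-\beta)$-mixed in $A$, and we can tell which in time $O(n)$.

For each $A$ whose list yields a mixed dimension, choose one such dimension and form the two filters of Lemma 3 with $U=A$. They have strength $1-\zeta+g_1\ge1+g_1/2$. Apply Lemma 2 with $c=1$. This covers the cluster if some $A_j$ is among these slabs.

Otherwise, fix $j\in D'$. Every dimension in the list of $A_j$ is full in $A_j$, so $E(A_j)\subseteq D'$ by Lemma 3. Since $|D'|<d^\lambda$, the list has length less than $T$. It therefore contains every slab linked to $A_j$. For each other $j'\in D'$, the slab $A_{j'}$ is linked to $A_j$, because both contain $C$ and Case 2 does not hold. Hence $E(A_j)=D'$.

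For every seed and every light slab $A$, examine the points within $w$ of the seed in the dimensions $F\cup E(A)$. The conditions for $F$ have already been evaluated, so this takes time $nd^{1+\lambda+o(1)}$. It covers the cluster, and $1+\lambda<\rho-\lambda$.

Every exponent in these procedures stays below $\rho$ as $\delta\to0$. A sufficiently small $\delta$ completes the induction. □

## 4 Lower bounds

### 4.1 Preliminaries

We use SETH in its randomized form: for every $\varepsilon>0$ there is a clause width for which satisfiability on $N$ variables has no bounded-error algorithm running in time $O(2^{(1-\varepsilon)N})$. We need two known facts.

- **Sparsification** [5, 9]. For every $\varepsilon>0$, a formula of fixed clause width can be written, in time $2^{\varepsilon N}N^{O(1)}$, as a disjunction of at most $2^{\varepsilon N}$ formulas of that width on the same variables. In each, every variable occurs a bounded number of times.
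- **Orthogonal vectors** [17]. The $k$-OV problem gives $k$ lists of at most $N$ vectors in $\{0,1\}^M$. It asks for one vector from each list such that no coordinate equals $1$ in all $k$. Under SETH, for every $k\ge2$ and $\varepsilon>0$, it cannot be solved in time $O(N^{k-\varepsilon})$ for some $M=O(\log N)$.

Both reductions specify which entries of the data are *marked*. Marked entries equal $0$, and the unmarked entries of the $i$th point equal $3wi$. Two or more points can then form a cluster of width $2w$ only in dimensions where all of them are marked. A window that does not contain $0$ holds at most one point.

### 4.2 Finding the best cluster

We turn each vector of a $k$-OV instance into a dimension. The dimensions will be nearly independent, except for a small correlation among the $k$ that form the solution. The main difficulty is to suppress correlations among vectors from the same list.

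**Lemma 5** *Fix $k\ge2$ and $\beta,\eta\in(0,1)$. Given a $k$-OV instance with $M=O(\log N)$, there is a randomized construction of a number $\sigma\le1$ with $\sigma\ge N^{-o(1)}$ and of random variables $\xi_j$, one for each vector, with $|\xi_j|\le1-\beta$. The construction, and each joint sample, take time $N^{1+o(1)}$.*

*If the instance has a unique solution $J^*$, then with probability $N^{-o(1)}$ over the construction,*

$$\mathbb E\prod_{j\in J^*}\xi_j=\sigma,\qquad \Big|\mathbb E\prod_{j\in J}\xi_j\Big|\le\eta\sigma\quad\text{for all }J\ne J^*\text{ with }1\le|J|\le k+1. \tag{4}$$

*Proof* Call $J$ a *transversal* if it contains exactly one vector from each list. Each $\xi_j$ will be a product of two independent factors. The first distinguishes $J^*$ from the other transversals. The second suppresses the sets that are not transversals.

**First factor.** Let $T_r$ be the Chebyshev polynomial of degree $r=\lceil\sqrt{M/\eta}\,\rceil$, and put

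$$Q(z)=\frac{T_r(1+(1-z)/M)}{T_r(1+1/M)}.$$

Since $T_r(1+1/M)\ge r^2/M$, we have $Q(0)=1$ and $|Q(z)|\le\eta$ for $1\le z\le M$. On $\{0,1\}^M$, expand

$$Q(z_1+\dots+z_M)=\sum_{|S|\le r}c_S\prod_{\ell\in S}z_\ell .$$

Möbius inversion gives $c_\emptyset=1$ and $|c_S|\le2^{|S|}$. Thus $\Lambda=\sum_S|c_S|$ lies between $1$ and $(2M+1)^r$.

Sample $S$ with probability $|c_S|/\Lambda$. Let $v_j$ be the product of the coordinates of vector $j$ in $S$, multiplied by the sign of $c_S$ if $j$ is in the first list. For a transversal $J$,

$$\mathbb E\prod_{j\in J}v_j=Q(z_J)/\Lambda,$$

where $z_J$ counts the coordinates that equal $1$ throughout $J$.

**Second factor.** Choose a prime $q$ with $\log q=\Theta((\log N)^{1/3})$. Let $m$ be least with $q^m\ge N^{k+2}$, so that $m=O((\log N)^{2/3})$. The construction gives each vector $j$ an independent uniform polynomial $f_j$ over $\mathbb F_q$ of degree less than $m$. It also chooses a uniform monic polynomial $g$ of degree $2m$. Put $F_j=f_j+g$ for $j$ in the first list, and $F_j=f_j$ otherwise.

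With probability $1-O(1/N)$, no signed sum of between $1$ and $k+1$ of the $f_j$, with distinct indices, is the zero polynomial. For any fixed $f_j$, the polynomial $\sum_{j\in J^*}F_j$ is uniform among monic polynomials of degree $2m$. It has $2m$ distinct roots with probability

$$\binom q{2m}q^{-2m}\ge(2m)^{-2m}=N^{-o(1)}.$$

Assume that both events hold.

Let $H$ be least with $2^H\ge\Lambda(2/(1-\beta))^k/\eta$. Then $H=O(\sqrt{\log N}\log\log N)$, so $q^H=N^{o(1)}$. Sample $x_1,\dots,x_H$ and $\lambda_1,\dots,\lambda_H$ uniformly from $\mathbb F_q$. Sample $y_1,\dots,y_k$ uniformly subject to $\sum_i y_i=0$. For $j$ in list $i$, define

$$\varphi_j=y_i+\sum_{u=1}^H\lambda_uF_j(x_u),\qquad \xi_j=(1-\beta)\,v_j\cos(2\pi\varphi_j/q),$$

and put

$$\sigma=\frac2\Lambda\Big(\frac{1-\beta}2\Big)^k\Big(\frac{2m}q\Big)^H .$$

**Moments.** Expanding the cosines writes $\mathbb E\prod_{j\in J}\cos(2\pi\varphi_j/q)$ as an average over sign vectors $s\in\{\pm1\}^J$. Averaging over the $y_i$ removes a term unless the signs have the same sum in every list. A surviving term equals $(Z/q)^H$, where $Z$ is the number of roots of $\sum_j s_jF_j$ in $\mathbb F_q$.

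If the common sum is $0$, then $g$ cancels. The remaining polynomial is nonzero and has degree less than $m$, so $Z\le m$. If the common sum is $\pm1$, every list contributes an odd number of vectors. Since $|J|\le k+1$, the set $J$ is then a transversal. A common sum of larger absolute value would require $|J|\ge2k>k+1$.

Consequently, if $J$ is not a transversal,

$$\Big|\mathbb E\prod_{j\in J}\xi_j\Big|\le(m/q)^H\le\eta\sigma.$$

If $J$ is a transversal, only the two constant sign vectors survive, and

$$\mathbb E\prod_{j\in J}\xi_j=\sigma\,Q(z_J)\,(Z_J/2m)^H,$$

where $Z_J\le2m$ is the number of roots of $\sum_{j\in J}F_j$. This equals $\sigma$ for $J^*$. For every other transversal, it has absolute value at most $\eta\sigma$. □

**Theorem 3** *Assume SETH. Let $k=\lfloor\rho\rfloor\ge2$ and $0<\varepsilon\le1$. No algorithm solves the problem in time $n^{O(1)}d^{k-\varepsilon}$. This remains true if the score of its $\alpha$-dense output may fall short of the best target's score by a factor $2^{d^{\varepsilon/(6k)}}$.*

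*Proof* Take a solvable $k$-OV instance. We first isolate a solution, in the manner of [16]. For each list in turn, choose a random integer $r$ between $0$ and $\lceil\log_2N\rceil+1$, and keep each vector with probability $2^{-r}$. Suppose that exactly one tuple from the earlier lists still extends to a solution. With probability $\Omega(1/\log N)$, exactly one of the vectors in the current list that extend it toward a solution is kept. Thus a unique solution $J^*$ remains with probability $\Omega(\log^{-k}N)$.

Apply Lemma 5 with $\eta=1/(8k(2^{k+1}+1))$, and assume that (4) holds. Define $p$ by

$$p^k=\frac{\alpha}{1+\sigma/2}.$$

Since $\alpha\le\beta^k$, we have $p\le\beta$, and so $0\le p(1+\xi_j)\le1$.

Create one column for each vector. To generate a point, sample the $\xi_j$, and then mark each column $j$ independently with probability $p(1+\xi_j)$. Computing these probabilities to $O(\log N)$ bits introduces negligible error. All columns of $J$ are marked with probability $p^{|J|}\,\mathbb E\prod_{j\in J}(1+\xi_j)$.

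Generate $n=\Theta(\sigma^{-2}\log N)=N^{o(1)}$ points. Let $\mathrm{fr}(J)$ be the fraction marked in all columns of $J$. By Hoeffding's inequality, with probability $1-o(1)$ all these fractions for $|J|\le k+1$ are within $\eta\sigma p^{k+1}$ of their means. Expanding the product and using (4) gives

$$\Big|\frac{\mathrm{fr}(J)}{p^{|J|}}-1-\sigma\,\mathbf 1[J^*\subseteq J]\Big|\le\frac\sigma{8k}. \tag{5}$$

It follows that $\mathrm{fr}(J^*)>\alpha$, while $\mathrm{fr}(J)<\alpha$ for every other $J$ of size $k$. For $j\notin J^*$,

$$\frac{\mathrm{fr}(J^*\cup\{j\})}{\mathrm{fr}(J^*)}\le p\Big(1+\frac\sigma{4k}\Big)\le\beta, \tag{6}$$

because $(1+\sigma/4k)^k\le1+\sigma/2$.

Put $\gamma=\varepsilon/(2k)$, and repeat each column $B=\lceil N^\gamma\rceil$ times to form the dimensions. By (5) and (6), the points marked throughout $J^*$ form a target with the $kB$ copies of these columns. Its score is at least $\alpha n\beta^{-kB}$.

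A cluster using fewer than $k$ distinct columns has score at most $n\beta^{-(k-1)B}$. This is smaller by a factor of at least $\alpha\beta^{-B}$, which exceeds $2^{d^{\gamma/3}}$ for large $N$, since $d\le kNB$. The output of the algorithm must therefore use at least $k$ distinct columns. As the output is $\alpha$-dense, these columns are exactly $J^*$.

One run takes time $N^{(1+\gamma)(k-\varepsilon)+o(1)}$ and finds a solution with probability $N^{-o(1)}$. A proposed solution can be verified directly. Repeating $N^{o(1)}$ times solves $k$-OV in time $O(N^{k-\varepsilon/2})$, contradicting SETH. □

Let $e(\alpha,\beta)$ be the infimum of the exponents $e$ for which the problem can be solved in time $n^{O(1)}d^e$. We always have $e(\alpha,\beta)\ge1$, since finding the only marked dimension among $d$ requires $\Omega(d)$ probes. Theorems 1–3 now give the following.

**Corollary 1** *If $\rho\le1$, then $e(\alpha,\beta)=1$. If $\rho>1$ and SETH holds, then*

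$$\lfloor\rho\rfloor\le e(\alpha,\beta)\le\rho,$$

*and $e(\alpha,\beta)=\rho$ if and only if $\rho$ is an integer.*

### 4.3 Approximating the number of dimensions

The score is exponential in $|D|$, so Theorem 3 leaves open whether a constant fraction of the dimensions can be found quickly. To rule this out, we arrange the variables of a formula in an array so that each clause can be read from one sum of columns. Call two variables *neighbors* if they share a clause.

**Lemma 6** *For all $\Delta\ge1$ and $\xi>0$ there is $m_0$ such that the following holds for every fixed $m\ge m_0$. Suppose that each of $N$ variables has at most $\Delta$ neighbors. In polynomial time, with probability $1-o(1)$, we can set aside at most $\xi N$ variables and place the rest in distinct cells of an $m\times L$ array such that:*

1. *$mL\le(1+\xi)N$;*
2. *if $v$ and $v'$ are placed neighbors, the cell in the row of $v$ and the column of $v'$ is empty.*

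*Proof* Use $G=\lceil2\Delta/\xi\rceil$ colors, and assign $\lfloor m/G\rfloor$ rows to each. Color the variables independently and uniformly. The *type* of a variable is the set of colors of its neighbors. Set a variable aside if its color belongs to its type, which has probability at most $\xi/2$.

Let $N_T$ be the expected number of variables of type $T$. The color of a variable is independent of its type, so the expected number with type $T$ and a given color is $N_T/G$. Each of these counts has variance $O(N)$, as does the number set aside, because the dependencies have bounded degree. With probability $1-o(1)$, all are within $N^{2/3}$ of their means.

Give each type its own columns. Place each variable in a column of its type and a row of its color. This uses $L\le N/(m-G)+o(N)$ columns, which gives the first property for large $m$. The columns of type $T$ are empty in all rows whose colors belong to $T$, which gives the second. □

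**Theorem 4** *Assume SETH. For every $\varepsilon>0$ there is $m_0$ such that the following holds. Let $b\ge1$ and $k\ge3$ be integers with $bk\ge m_0$, and suppose that $\beta\ge2^{-b}$ and $\alpha\le2^{-bk}$. No algorithm running in time $O((n+d)^{(1-\varepsilon)k})$ finds, with probability $2/3$, an $\alpha$-dense cluster of width $2w$ that has at least $2^{-b}$ times as many dimensions as every target.*

*Proof* We may assume $\varepsilon\le1/3$. Take a clause width for which SETH excludes time $O(2^{(1-\varepsilon/2)N})$, and sparsify with parameter $\xi=\varepsilon/8$. For each resulting formula, apply Lemma 6 with $m=bk$. Enumerate the values of the variables set aside and simplify the formula, discarding any choice that already falsifies a clause. Write $(a(v),\ell(v))$ for the cell of variable $v$.

Let $\mathbb F$ be the field with $q=2^b$ elements, and identify $\mathbb F^k$ additively with $\mathbb F_2^m$. Let $e_1,\dots,e_L$ be the standard basis of $\mathbb F^L$. Call $(y,r)\in\mathbb F^k\times\mathbb F^L$ *forbidden* if one of the following holds:

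- (i) $r=0$ and $y\ne0$;
- (ii) $r=e_\ell$, and $y$ has a $1$ in a row whose cell in column $\ell$ is empty;
- (iii) $r=\sum_{v\in\Gamma}e_{\ell(v)}$ for a clause $\Gamma$, and assigning bit $a(v)$ of $y$ to each $v\in\Gamma$ falsifies $\Gamma$.

We claim that the formula is satisfiable if and only if some $L$-dimensional subspace $V$ contains no forbidden vector. Avoiding (i) means that $V=\{(Xr,r):r\in\mathbb F^L\}$ for a matrix $X\in\mathbb F^{k\times L}$, which we view as an $m\times L$ array of bits. Avoiding (ii) means that $X$ is zero in the empty cells. Given this, the second property of Lemma 6 shows that, for $r$ as in (iii), bit $a(v)$ of $Xr$ is the entry of $X$ in the cell of $v$. Avoiding (iii) then means that these entries satisfy every clause. This proves the claim.

Create one point for each vector $x\in\mathbb F^{k+L}$, and one dimension for each one-dimensional subspace $\langle u\rangle$. Mark the entry if $x$ is not forbidden and $u\cdot x=0$. Add unmarked points until $n=\lfloor q^L/\alpha\rfloor$. A cluster is now $\alpha$-dense exactly when it has at least $q^L$ points.

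Suppose that the formula is satisfiable, and take $V$ as in the claim. Its $q^L$ points are all marked in the $K=(q^k-1)/(q-1)$ dimensions contained in $V^\perp$. Every other dimension marks exactly a $1/q\le\beta$ fraction of them. Thus there is a target with $K$ dimensions.

Conversely, take an $\alpha$-dense cluster of width $2w$ with at least $K/q$ dimensions, and let $U$ be their span. A subspace of dimension $k-1$ contains fewer than $K/q$ one-dimensional subspaces, so $\dim U\ge k$. The cluster consists of at least $q^L$ vectors of $U^\perp$, none of them forbidden. Hence $\dim U=k$ and the cluster is all of $U^\perp$. By the claim, this yields a satisfying assignment.

We have $n+d=O(2^{(1+\xi)N/k})$. Since $(1-\varepsilon)k\ge2$, the time to build the data is within the assumed running time, up to a factor polynomial in $N$. The total time is

$$2^{2\xi N}\,2^{(1-\varepsilon)(1+\xi)N}N^{O(1)}=O(2^{(1-\varepsilon/2)N}),$$

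contradicting SETH. □

When $\beta=2^{-b}$ and $\alpha=\beta^k$, the exponent in Theorem 4 is $(1-\varepsilon)\rho$. For arbitrary fixed $\beta$ and any constant approximation factor $r$, choose $b$ with $2^b\ge\max(r,1/\beta)$ and put $k=\lfloor\log_2(1/\alpha)/b\rfloor$. The required exponent is then $\Omega(\log(1/\alpha))$ as $\alpha\to0$.

## 5 Conclusion

We have shown that sharing work between trials removes nearly a factor of $d$ from the cost of Monte Carlo subspace clustering when $\rho\ge1$. Under SETH, the resulting exponent $\rho=\log\alpha/\log\beta$ is optimal when it is an integer. For every other $\rho>1$, it can be lowered further. The saving $\delta$ that our proof gives is small, and we make no claim about practical speed.

Two questions remain. The first is the exact exponent for non-integer $\rho$, which under SETH lies in $[\lfloor\rho\rfloor,\rho)$. The second concerns the density threshold. Both lower bounds require the output to have density at least $\alpha$, and we do not know whether the same exponents are needed when density $\alpha/2$ is accepted.
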